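# Semi-Decentralized Online Learning with Individual Step Sizes: Two Resonances and the Exact Region of Admissible Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror ascent with augmented Lagrangian steers a game with affine coupled constraints by means of prices, using one step size for all participants. We determine how far this requirement can be relaxed. Let agent $i$ use any non-increasing step size of order $t^{-p_i}$, $0<p_i\le1$, and the coordinator one of order $t^{-p_0}$, $0<p_0<1$. Let the augmentation be of order $t^{-r}$, $r>0$, and dominate the agents' step sizes. Put $P=p_1+\dots+p_N$. The time-averaged distance to equilibrium vanishes for all such schedules, in all strictly monotone games satisfying Slater's condition, if and only if $P\le1$ and either $P+2p_0\le2$ or $p_0+r<1$. The same region is exact for the last iterate when the equilibrium is strictly feasible and the regularizers satisfy reciprocity. In particular, three agents whose step sizes are within a factor $1+\varepsilon$ of $1/\sqrt t$ can stay away from equilibrium forever in a strongly monotone game depending on $\varepsilon$.

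## I. Introduction

Selfish agents who share limited resources can be steered by prices. Tampubolon and Boche [1] proposed such a scheme, mirror ascent with augmented Lagrangian (MAAL). Each agent runs mirror ascent on her priced utility, and a coordinator adjusts the prices by a damped gradient step. Their convergence theorem admits every step size of order $t^{-p}$, $0<p\le1$, provided that all participants use the same sequence. They ask what happens if the sequences differ.

Autonomous agents can hardly be expected to agree on more than the order of their step sizes. One agent may lower hers in every round, and another only occasionally. In this work we show that agreement on the order suffices exactly when

$$P\le 1\qquad\text{and}\qquad\big(\,P+2p_0\le 2\quad\text{or}\quad p_0+r<1\,\big).\tag{1}$$

The setting is that of the abstract, and Corollary 7 is the precise statement. If all exponents equal $p<1$, then (1) reads $p\le1/N$ for $N\ge2$ agents, and $p\le2/3$ for one agent.

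Necessity follows from two constructions. Both work for arbitrary regularizers, with exact gradients, and with schedules fixed in advance.

- If $P>1$, the agents excite one another. It is enough to round the power laws to staggered staircases, with arbitrarily small relative error (Theorem 5).
- If $P\le1$ and the second part of (1) fails, the coordinator excites the agents. For suitable constraints and schedules, the prices are unbounded and the constraints are violated in a positive fraction of the rounds, whatever the utilities are (Theorem 6).

For sufficiency (Theorem 3), the main task is to show that Slater's condition removes the coordinator's exponent from the sum $P$.

*Relation to Prior Works.* MAAL combines the dynamics of Mertikopoulos and Zhou [3] with the augmentation of Mahdavi, Jin and Yang [5]. The convergence results of [1], its sequel [2], and [3] use a common step size. The prices vanish in Theorem 5, so that theorem also applies to the algorithm of [3].

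Duvocelle et al. [6] note that their results on mirror descent extend to individual step sizes whose ratios have positive limits. For the algorithm studied here, Theorem 5 shows that ratios arbitrarily close to one are not enough. Individual step sizes are also treated for gradient play in [7], for iterative regularization in [8], and for constant-step methods with coupled constraints in [9].

The closest negative result known to us is due to Orabona and Pál [10]. They show that mirror descent with decreasing steps and unbounded Bregman divergence can have linear regret against suitably chosen losses, because old gradients carry too much weight. Fang et al. [11] modify the algorithm to remove this effect. Building on this, Hsieh, Antonakopoulos and Mertikopoulos [12] prove convergence of modified optimistic methods with player-specific rates. We determine when the effect sustains itself without an adversary. Resonance caused by a time-varying environment is studied in [13], [14], whereas our games are fixed.

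Bounding prices through a Slater point is classical, see [15]. Our scaling argument follows the fluid limit method [16]. Piecewise linear motion of cumulative payoffs appears in [17], [18].

*Basic Notations.* Norms are Euclidean unless indicated, $e_i$ is the $i$-th unit vector, and $[\,\cdot\,]_+$ is the projection onto the nonnegative orthant. We write $a_t\asymp b_t$ if $a_t/b_t$ stays between two positive constants. The letter $C$ denotes constants that do not depend on time and may change from line to line.

## II. Model Descriptions

Agent $i\in[N]$ chooses an action $x^i$ from a non-empty compact convex set $\mathcal X_i$ in a Euclidean space. She receives $u_i(x)$, where $x\in\mathcal X=\prod_i\mathcal X_i$. The feasible set is $\mathcal Q=\{x\in\mathcal X: g(x)\le0\}$, where $g(x)=Ax-b$ and $A=[A_1,\dots,A_N]$. The following is assumed throughout.

**Assumption 1.** Each $u_i$ is concave in $x^i$, and $v_i=\nabla_{x^i}u_i$ is continuous on $\mathcal X$. There is $\bar x\in\mathcal X$ with $g(\bar x)<0$ (Slater's condition).

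*Mirror Map and Fenchel Coupling.* Agent $i$ has a continuous $K$-strongly convex regularizer $\psi_i$ on $\mathcal X_i$, with conjugate $\psi_i^*$. It defines

$$\Phi_i(y)=\arg\max_{x\in\mathcal X_i}\{\langle x,y\rangle-\psi_i(x)\},\qquad F_i(x,y)=\psi_i(x)+\psi_i^*(y)-\langle x,y\rangle .$$

The map $\Phi_i$ is continuous, and by [3], [4],

$$\begin{aligned}F_i(x,y)&\ge\tfrac K2\|\Phi_i(y)-x\|^2,\\ F_i(x,y')&\le F_i(x,y)+\langle y'-y,\Phi_i(y)-x\rangle+\tfrac1{2K}\|y'-y\|^2 .\end{aligned}\tag{2}$$

By its definition, $F_i$ is convex in $x$, is Lipschitz in $y$ uniformly in $x$, and satisfies $F_i(\Phi_i(y),y)=0$. We say that *reciprocity* holds at $x_*$ if, for each $i$, $\Phi_i(y_n)\to x_*^i$ implies $F_i(x_*^i,y_n)\to0$. In [1] this is assumed at every point.

*Algorithm.* The coordinator has index $0$. Starting from $Y_1$ and $\lambda_1\ge0$, MAAL with individual step sizes is

$$\begin{aligned}X_t^i&=\Phi_i(Y_t^i),\\ Y_{t+1}^i&=Y_t^i+\gamma_t^i\big(v_i(X_t)-A_i^T\lambda_t\big),\\ \lambda_{t+1}&=\big[\lambda_t+\gamma_t^0\big(g(X_t)-\theta_t\lambda_t\big)\big]_+ .\end{aligned}\tag{3}$$

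**Definition 1.** Let $p_0\in(0,1)$, $p_1,\dots,p_N\in(0,1]$ and $0<r\le\min_{i\in[N]}p_i$. A *schedule of type $(p,r)$* consists of non-increasing sequences $\gamma^i_t\asymp t^{-p_i}$, $0\le i\le N$, and a sequence $\theta_t\asymp t^{-r}$ such that

$$\theta_t\ge\frac{\|A\|^2}{K}\max_{i\in[N]}\gamma_t^i\qquad\text{for large }t.\tag{4}$$

Condition (4) is the counterpart of the augmentation condition in [1]. We always write $P=\sum_{i=1}^Np_i$.

## III. Variational Description of Equilibriums

**Definition 2.** A point $x_*\in\mathcal Q$ is *price-stable* if there is $\lambda_*\ge0$ with $\langle\lambda_*,g(x_*)\rangle=0$ and

$$\langle v(x)-A^T\lambda_*,\,x-x_*\rangle<0\qquad\text{for all }x\in\mathcal X\setminus\{x_*\}.$$

Such a point satisfies $\langle v(x),x-x_*\rangle<0$ on $\mathcal Q\setminus\{x_*\}$. It is therefore the unique solution of the variational inequality for $(\mathcal Q,v)$, and a generalized Nash equilibrium.

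Suppose that the game is strictly monotone, that is, $\langle v(x)-v(x'),x-x'\rangle<0$ for $x\ne x'$. Then a price-stable point exists. Indeed, Slater's condition gives the solution of the variational inequality a complementary multiplier with $\langle v(x_*)-A^T\lambda_*,x-x_*\rangle\le0$ on $\mathcal X$.

The analysis in [1] uses variational stability for the extended operator $\tilde v(x,\lambda)=(v(x)-A^T\lambda,\,g(x))$. For a single pair $(x_*,\lambda_*)$, this requires that

$$\langle\tilde v(x,\lambda),(x-x_*,\lambda-\lambda_*)\rangle=\langle v(x)-A^T\lambda_*,x-x_*\rangle+\langle\lambda-\lambda_*,g(x_*)\rangle$$

be negative at all other pairs. Taking $x=x_*$ forces $g(x_*)<0$ and $\lambda_*=0$. So this hypothesis is the strictly feasible case of Definition 2.

## IV. Bounds for the Primal-Dual Iterate via Weighted Fenchel Couplings

Fix a schedule of type $(p,r)$. For $y\in\mathcal X$ and $\nu\ge0$, put

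$$f_t^i=F_i(y^i,Y_t^i)\ \ (i\in[N]),\qquad f_t^0=\tfrac12\|\lambda_t-\nu\|^2,\qquad H_t(y,\nu)=\sum_{i=0}^N\frac{f^i_t}{\gamma^i_t}.$$

Constants below may depend on $\nu$, but not on $y$. By (2) and non-expansiveness of the projection, $(f^i_{t+1}-f^i_t)/\gamma^i_t\le l^i_t+q^i_t$, where

$$\begin{aligned}l_t^i&=\langle v_i(X_t)-A_i^T\lambda_t,X_t^i-y^i\rangle,& q_t^i&=\tfrac{\gamma_t^i}{2K}\|v_i(X_t)-A_i^T\lambda_t\|^2,\\ l_t^0&=\langle g(X_t),\lambda_t-\nu\rangle,& q_t^0&=\tfrac{\gamma_t^0}2\|g(X_t)-\theta_t\lambda_t\|^2-\theta_t\langle\lambda_t,\lambda_t-\nu\rangle .\end{aligned}$$

Choose $t_0$ such that (4) and $\gamma^0_t\theta_t\le1/8$ hold for $t\ge t_0$. All times in this section are at least $t_0$. Young's inequality gives

$$\sum_{i=1}^Nq_t^i\le\tfrac34\theta_t\|\lambda_t\|^2+Ct^{-r},\qquad q_t^0\le-\tfrac34\theta_t\|\lambda_t\|^2+2\theta_t\|\nu\|^2+C\gamma_t^0 .$$

Hence $\sum_{i=0}^N(l^i_t+q^i_t)$ is at most

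$$D_t(y,\nu):=\langle v(X_t)-A^T\nu,X_t-y\rangle+\langle\lambda_t-\nu,g(y)\rangle+Ct^{-\min(r,p_0)} .$$

For any positive weights $w_t$, we obtain

$$w_{t+1}H_{t+1}-w_tH_t\le w_tD_t+\sum_{i=0}^Nf^i_{t+1}\Big(\frac{w_{t+1}}{\gamma^i_{t+1}}-\frac{w_t}{\gamma^i_t}\Big).\tag{5}$$

**Proposition 1.** *Let $\pi_t=\prod_{i=0}^N\gamma_t^i$ and $\hat\pi_t=t^{P-1}\prod_{i=1}^N\gamma^i_t\asymp1/t$. For $s\le t$,*

$$\pi_tH_t\le\pi_sH_s+\sum_{u=s}^{t-1}\pi_uD_u.\tag{6}$$

*If $P\le1$ and $f^0_t/\gamma^0_t=O(t^\beta)$ with $\beta\ne1$, then*

$$\hat\pi_tH_t\le C(1+t^{\beta-1})+\sum_{u=t_0}^{t-1}\hat\pi_uD_u.\tag{7}$$

*Proof.* Every $\pi_t/\gamma^i_t$ is non-increasing, so (5) gives (6).

For $w=\hat\pi$, only the term $i=0$ of the last sum in (5) can be positive. Since $\hat\pi$ is non-increasing, this term is at most

$$\hat\pi_{t+1}\frac{f^0_{t+1}}{\gamma^0_{t+1}}\Big(1-\frac{\gamma^0_{t+1}}{\gamma^0_t}\Big)\le Ct^{\beta-1}\log\frac{\gamma^0_t}{\gamma^0_{t+1}} .$$

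The logarithms sum to at most $C$ on each block $[2^k,2^{k+1})$. Summing over the blocks gives (7). ∎

Note that $\pi_u\asymp\pi_t$ uniformly for $t/2\le u\le t$. The next result allows us to use (7) with $\beta<1$.

**Proposition 2.** *If (1) holds, then $L_t:=\|\lambda_t\|^2/\gamma^0_t=O(t^\beta)$ for some $\beta<1$.*

*Proof.* Put $\bar H_t=H_t(\bar x,0)$ and $\hat\beta=\min(2-p_0,1+r)>1$. By Slater's condition there is $\sigma>0$ with

$$D_t(\bar x,0)\le C-\sigma\|\lambda_t\|.\tag{8}$$

*Step 1: $L_t=O(t^\beta)$ for some $\beta\in(1,\hat\beta)$.* We have $\|\lambda_{t+1}\|\le(1-\gamma^0_t\theta_t)\|\lambda_t\|+C\gamma^0_t$, which is at most $\max(\|\lambda_t\|,C/\theta_t)$. Thus $L_t=O(t^{p_0+2r})$. If $p_0+r<1$, this exponent is below $1+r=\hat\beta$, as required.

Otherwise (1) gives $P+p_0\le2-p_0=\hat\beta$. Let $0<\epsilon\le(\hat\beta-1)/2$, $\beta=\hat\beta-\epsilon$ and $w_t=t^{P+p_0-\beta}\pi_t\asymp t^{-\beta}$. The constants in the next two displays do not depend on $\epsilon$.

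For every $i\ge0$ we have $f^i_{s+1}-f^i_s\le C\gamma^i_s(1+\|\lambda_s\|)$, and $\gamma^i_s/\gamma^i_{t+1}\le Ct/s$ for $s\le t$. Therefore

$$\bar H_{t+1}\le Ct\sum_{s=t_0}^t\frac{1+\|\lambda_s\|}s .$$

Moreover, $w_{t+1}/\gamma^i_{t+1}\le(1+1/t)^\epsilon w_t/\gamma^i_t$. So the last sum in (5) is at most $(\epsilon/t)w_{t+1}\bar H_{t+1}$. Exchanging the order of summation gives

$$\sum_{t=t_0}^{T-1}\frac\epsilon t\,w_{t+1}\bar H_{t+1}\le C\epsilon\sum_{s=t_0}^{T-1}w_s(1+\|\lambda_s\|).$$

Choose $\epsilon$ with $C\epsilon\le\sigma$. Then (5), (8) and $\sum w_s<\infty$ show that $w_T\bar H_T$ is bounded. Hence $L_T\le2\bar H_T=O(T^\beta)$.

*Step 2: If $L_t=O(t^\beta)$ with $1<\beta<\hat\beta$, then $L_t=O(t^{\beta-\kappa})$ for $\kappa=(\hat\beta-\beta)/4$.* By (7) and (8), $\bar H_t=O(t^\beta)$. By (6) and (8), it follows that

$$\sum_{t/2\le u<t}\|\lambda_u\|\le Ct^\beta.\tag{9}$$

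Let $t$ be large, and put $\ell=\lceil t^{1-\kappa}\rceil$, $m=\lceil t^{1-2\kappa}\rceil$ and $a=t^{\beta-1+\kappa}\ge1$. Averaging over $s\in[t-2\ell,t-\ell)$ and using (9), we find such an $s$ with

$$\|\lambda_s\|+\|\lambda_{s+m}\|+\frac1m\sum_{u=s}^{s+m-1}\|\lambda_u\|\le Ca .$$

Let $y$ be the average of $X_s,\dots,X_{s+m-1}$ with weights proportional to $\gamma^0_u$. The properties of $F_i$ listed after (2) give

$$F_i(y^i,Y^i_s)\le\max_{s\le u<s+m}F_i(X^i_u,Y^i_s)\le C\max_{s\le u<s+m}\|Y^i_u-Y^i_s\|\le C\gamma^i_s\,ma .$$

Thus $H_s(y,0)\le C(ma+a^2t^{p_0})$.

The point $y$ is also nearly feasible. Summing the componentwise inequalities $\gamma^0_ug(X_u)\le\lambda_{u+1}-\lambda_u+\gamma^0_u\theta_u\lambda_u$ shows that each component of $g(y)$ is at most $Ca(t^{p_0}/m+t^{-r})$. Now (6) at $(y,0)$ and (9) yield

$$L_t\le C\Big(ma+a^2t^{p_0}+\ell+\frac{a\,t^{p_0+\beta}}m+a\,t^{\beta-r}\Big).$$

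Since $\beta+4\kappa\le2-p_0$ and $\beta+4\kappa\le1+r$, the five terms have exponents at most $\beta-\kappa$, $\beta-2\kappa$, $1-\kappa$, $\beta-\kappa$ and $\beta-3\kappa$. This proves Step 2.

The gain $\kappa$ grows as $\beta$ decreases. So Steps 1 and 2 give $L_t=O(t^\beta)$ for every $\beta>1$. One more application of Step 2, with $\beta$ close to $1$, finishes the proof. ∎

## V. Convergence Analysis

**Theorem 3.** *Let $x_*$ be price-stable, and let the schedule be of a type satisfying (1). For every initial state:*

1. *$\frac1T\sum_{t\le T}\|X_t-x_*\|\to0$.*
2. *If $g(x_*)<0$ and reciprocity holds at $x_*$, then $(X_t,\lambda_t)\to(x_*,0)$.*

*Proof.* Take $(y,\nu)=(x_*,\lambda_*)$ and put

$$\Delta_t=-\sum_{i=0}^Nl_t^i=-\langle v(X_t)-A^T\lambda_*,X_t-x_*\rangle-\langle\lambda_t,g(x_*)\rangle .$$

Both terms on the right are nonnegative. We have $f^0_t/\gamma^0_t\le L_t+Ct^{p_0}$, so by Proposition 2 we may use (7) with $\beta<1$. It gives $\sum_t\Delta_t/t<\infty$. By Kronecker's lemma, $\frac1T\sum_{t\le T}\Delta_t\to0$. For each $\epsilon>0$, compactness shows that $\Delta_t$ is bounded below by a positive constant whenever $\|X_t-x_*\|\ge\epsilon$. This proves the first statement.

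For the second statement, note that $\lambda_*=0$ and $\|\lambda_t\|\le C\Delta_t$. Suppose that the set $I=\{i\ge0: f^i_t\not\to0\}$ is non-empty. For $i\notin I$ we have $|l^i_t|=o(1)(1+\Delta_t)$. Also $\sum_{i\in I}q^i_t\le o(1)$: this follows from the bounds on $q_t^i$ if $0\in I$, and from $\lambda_t\to0$ otherwise. Hence

$$\sum_{i\in I}\frac{f^i_{t+1}-f^i_t}{\gamma^i_t}\le-\tfrac12\Delta_t+o(1).\tag{10}$$

Fix $\epsilon>0$ and call $t$ *good* if $\max_{0\le i\le N}f^i_t\le\epsilon$. By reciprocity, $\Delta_t$ is bounded below by a positive constant at all other times. Those times therefore have density zero, and the right side of (10) is eventually negative at them.

For large $t$, the last good time $s\le t$ thus satisfies $s\ge t/2$. Let $j\in I$ have the largest exponent in $I$. Summing (10) from $s$ to $t-1$ with the weights $\pi$, as in (6), gives

$$f^j_t/\gamma^j_t\le C\Big(1+\epsilon\sum_{i\in I}1/\gamma^i_s\Big)\le C(1+\epsilon t^{p_j}),$$

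with $C$ independent of $\epsilon$. So $\limsup_t f^j_t\le C\epsilon$ for every $\epsilon$, which contradicts $j\in I$. ∎

## VI. Non-Convergence Analysis

In our examples $\mathcal X_i=[-1,1]$, and we write $x_i$ for the action of agent $i$. For every regularizer, the definition of $\Phi_i$ gives

$$|\Phi_i(y)-\operatorname{sign}y|\le(\max\psi_i-\min\psi_i)/|y|.\tag{11}$$

This lets us replace the mirror maps by signs.

### A. Passage to a Limit System

Fix a matrix $G$, an interval $[s_-,s_+]$ and finitely many *kicks*. A kick multiplies a prescribed coordinate of $z\in\mathbb R^N$ by a prescribed positive factor at a prescribed time in $(s_-,s_+]$.

A *limit solution* consists of a Lipschitz function $\Lambda\ge0$, a right-continuous function $z$ that undergoes the kicks and is Lipschitz between them, and a measurable function $x$ with values in $[-1,1]^N$. Almost everywhere, they satisfy

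$$\begin{gathered}\dot z=Gx-A^T\Lambda,\qquad x_i=\operatorname{sign}z_i\ \text{ if }z_i\ne0,\\ \dot\Lambda_j\ge g_j(x),\ \text{ with equality if }\Lambda_j>0 .\end{gathered}\tag{12}$$

A Lipschitz function has zero derivative almost everywhere on its zero set. Hence $\frac d{ds}|z_i|=x_i\dot z_i$ and $\dot\Lambda_j\le\max(g_j(x),0)$ almost everywhere.

A *$\zeta$-run* is a sequence indexed by $\lceil s_-U\rceil\le t\le\lceil s_+U\rceil$, for some $U\ge1/\zeta$, such that

$$\begin{gathered}z_{t+1}=z_t+\tfrac1U(GX_t-A^T\Lambda_t+\chi_t),\qquad X^i_t=\Phi_i(m^i_tz^i_t),\\ \Lambda_{t+1}=\big[\Lambda_t+\tfrac1U(g(X_t)-\chi'_t\Lambda_t)\big]_+,\end{gathered}$$

where $\|\chi_t\|,|\chi'_t|\le\zeta$ and $m^i_t\ge1/\zeta$. A kick at time $s$ is applied to $z_{\lceil sU\rceil}$ as soon as that vector is computed.

**Proposition 4.** *Let $\mathcal B$ be a compact set of initial values and $\epsilon>0$. If $\zeta$ is small enough, then for every $\zeta$-run starting in $\mathcal B$ there is a limit solution starting in $\mathcal B$ with $\|(z_t,\Lambda_t)-(z,\Lambda)(\min(t/U,s_+))\|\le\epsilon$ for all $t$.*

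*Proof.* It suffices to show that any sequence of such runs with $\zeta\to0$ has a subsequence converging to a limit solution. The runs are uniformly bounded, and their increments are $O(1/U)$ apart from the kicks. By the Arzelà–Ascoli theorem, a subsequence converges uniformly between kicks. We may also assume that $s\mapsto X_{\lceil sU\rceil}$ converges weakly in $L^2$.

The drifts are affine in $X_t$, and $[a]_+\ge a$. So the equation for $z$ and the inequality for $\Lambda$ pass to the limit in integrated form. On a compact interval where the limit $\Lambda_j$ is positive, the projection of this coordinate is eventually inactive, which gives equality. The sign condition follows from (11). ∎

### B. Resonance among the Agents

When agent $i$ lowers her step size, the quantity $Y^i/\gamma^i$ jumps. We construct a game in which almost all of $\sum_i|Y^i|/\gamma^i$ is handed from one agent to the next, so that every jump acts on almost the whole sum.

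**Theorem 5.** *Let $p_1,\dots,p_N\in(0,1]$ with $P>1$, and let $\varepsilon>0$. There is $\mu\in(0,1)$ such that the following holds for the game*

$$u_i(x)=x_i\Big(\sum_{j>i}x_j-\sum_{j<i}x_j\Big)-\frac\mu2x_i^2,\qquad g(x)=\sum_ix_i-N-1,$$

*which is strongly monotone with equilibrium $x_*=0$. Let the regularizers be arbitrary. Let $c>0$ be arbitrary if all $p_i<1$, and sufficiently large otherwise. Then there are non-increasing step sizes with*

$$ct^{-p_i}\le\gamma^i_t\le(1+\varepsilon)\,ct^{-p_i}\qquad(i\in[N],\ t\ge1)$$

*and a non-empty open set of initial scores $Y_1$ for which $\|X_t\|\ge1/2$ for all large $t$. Here $\lambda_1=0$, and the positive sequences $\gamma^0,\theta$ are arbitrary.*

*Proof.* Since $g<0$ on $\mathcal X$, the prices remain zero. We have $N\ge2$ and $v(x)=Gx$, where $G=S-\mu I$ and $S_{ij}=\operatorname{sign}(j-i)$. As $S$ is skew-symmetric, $\langle v(x)-v(x'),x-x'\rangle=-\mu\|x-x'\|^2$.

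*Step 1: An attracting surface.* Put $d_k=(-1)^{k-1}e_k$ for $k\in[N]$, and extend this to $k\in\mathbb Z$ by $d_{k+N}=(-1)^{N-1}d_k$. Let $\xi_k=d_k+d_{k+1}$. The identities $S(e_k-e_{k+1})=-e_k-e_{k+1}$ for $1\le k<N$ and $S(e_N+e_1)=e_1-e_N$ give

$$v(\xi_k)=-(1+\mu)d_k+(1-\mu)d_{k+1}.$$

The function $V_k(z)=\|z\|_1-\langle\xi_k,z\rangle$ is nonnegative and vanishes exactly on the cone $\mathcal C_k=\{ad_k+bd_{k+1}:a,b\ge0\}$. Consider a limit solution with $\Lambda=0$, between kicks. While $\langle d_k,z\rangle>0$, we have $\langle x-\xi_k,d_k\rangle=0$ and $\langle x-\xi_k,d_{k+1}\rangle\le0$. Therefore

$$\dot V_k=\langle x-\xi_k,v(\xi_k)\rangle-\mu\|x-\xi_k\|^2\le-\mu\|x-\xi_k\|^2 .$$

If $V_k>0$, then $\|x-\xi_k\|\ge1$. So, as long as $\langle d_k,z\rangle>0$, the solution reaches $\mathcal C_k$ within time $V_k/\mu$ and stays there with $x=\xi_k$. On $\mathcal C_k$ the motion is

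$$\dot a=-(1+\mu),\qquad\dot b=1-\mu .$$

When $a$ reaches zero, the solution lies on the ray through $d_{k+1}$ and continues in $\mathcal C_{k+1}$. In particular, the motion on these cones is unique away from the origin. Write $\omega=(1-\mu)/(1+\mu)$.

*Step 2: A self-similar solution.* Fix $\eta>0$ with $\eta P<\min(1,P-1)$. Let $\delta>0$ be small, with $e^\delta\le1+\varepsilon$. For $k\equiv i\pmod N$, $i\in[N]$, kick $k$ multiplies $z_i$ by $\rho_k=e^{\delta p_i}$.

Start at $hd_{k-1}$ with $h>0$, and apply kick $k$ when the coefficient of $d_{k-1}$ has fallen to $\eta h$. The solution then arrives at $\omega(\eta+(1-\eta)\rho_k)\,hd_k$. Define $\omega$, and hence $\mu$, by

$$\omega^N\prod_{k=1}^N\big(\eta+(1-\eta)\rho_k\big)=e^\delta .$$

Then $N\log\omega=(1-(1-\eta)P)\delta+O(\delta^2)<0$, so $\mu\in(0,1)$.

Applying this rule for all $k\in\mathbb Z$ gives a solution whose size and time scale grow by $e^\delta$ every $N$ kicks. Place the origin of time at the limit of the kick times $s_k$ as $k\to-\infty$. After rescaling, $s_0=1$ and $s_{k+N}=e^\delta s_k$. From now on these times are fixed. Let $z^*$ be the state just after kick $0$. It lies in the relative interior of $\mathcal C_{-1}$.

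*Step 3: Stability.* Take a nearby solution on the cones, and write its state just after kick $k$ as $a_kd_{k-1}+b_kd_k$. With $\ell_k=s_{k+1}-s_k$, Step 1 gives

$$a_{k+1}=(1+\omega)a_k+b_k-(1+\mu)\ell_k,\qquad b_{k+1}=\rho_{k+1}\big((1-\mu)\ell_k-\omega a_k\big),$$

as long as these numbers are positive. In the coordinates $(a,a+b)$, the linear part of this affine map is

$$M_{k+1}=\begin{pmatrix}\omega&1\\-\omega(\rho_{k+1}-1)&1\end{pmatrix}.$$

Expanding the product to first order in $\delta$ gives

$$M:=M_N\cdots M_1=\begin{pmatrix}1+O(\delta)&N+O(\delta)\\-P\delta+O(\delta^2)&1+O(\delta)\end{pmatrix}.$$

The discriminant of its characteristic polynomial is $-4NP\delta+O(\delta^2)<0$. So both eigenvalues have squared modulus

$$\det M=\omega^Ne^{P\delta}=e^{(1+\eta P)\delta+O(\delta^2)}<e^{2\delta}.$$

Fix $\delta$ small enough for all these inequalities. Then $(e^{-\delta}M)^n\to0$.

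Now take any limit solution with $\|z(1)-z^*\|\le\varrho$, where $\varrho$ is small. By Step 1 it reaches $\mathcal C_{-1}$ within time $O(\varrho)$. From then on it coincides with a solution that started in $\mathcal C_{-1}$ at time $1$, within distance $C\varrho$ of $z^*$. Choose first a large even $n$, so that $d_{k+nN}=d_k$, and then a small $\varrho$. Every such limit solution then satisfies

$$\|e^{-n\delta}z(e^{n\delta})-z^*\|\le\varrho/2,\qquad\|z(s)\|_\infty\ge h_0\ \text{ on }[1,e^{n\delta}],\tag{13}$$

with a constant $h_0>0$.

*Step 4: The algorithm.* Put $\gamma^i_t=c\,s_k^{-p_i}$ for $s_k\le t<s_{k+N}$ and $k\equiv i\pmod N$. These step sizes satisfy the stated bounds.

Let $U$ be a large power of $e^{n\delta}$. Then $z^i_t=Y^i_t/(U\gamma^i_t)$ is a $\zeta$-run on $[1,e^{n\delta}]$ with the kicks above and $m^i_t=U\gamma^i_t\ge cU^{1-p_i}/(2e^{n\delta})$. By the hypothesis on $c$, we may take $\zeta$ as small as needed.

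Suppose that the run starts in the closed $\varrho$-ball around $z^*$. By Proposition 4 and (13), so does the next run, which has scale $e^{n\delta}U$. By induction, all later runs do. Throughout them $\|z_t\|_\infty\ge h_0/2$, so (11) gives $\|X_t\|\ge1/2$.

Finally, each update $Y_t\mapsto Y_{t+1}$ is the identity plus a bounded continuous map, and so is onto by Brouwer's theorem. The set of $Y_1$ leading into the open ball at time $\lceil U\rceil$ is therefore open and non-empty. ∎

**Remark 1.** Along these trajectories, $\sum_i[u_i(0,X^{-i}_t)-u_i(X_t)]=\frac\mu2\|X_t\|^2\ge\mu/8$ for large $t$. So the agents' total regret grows linearly in self-play.

### C. Resonance between the Agents and the Coordinator

In the second construction the oscillation passes through the prices. They become so large that the utilities no longer matter.

**Theorem 6.** *Let the exponents be as in Definition 1, with $P\le1$, $P+2p_0>2$ and $p_0+r\ge1$. There are $N+1$ affine constraints on $[-1,1]^N$ with $g(0)<0$ and the following property. For all utilities satisfying Assumption 1 and all regularizers, there are a schedule of type $(p,r)$ and a non-empty open set of initial states for which*

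$$\limsup_{t\to\infty}\frac{\|\lambda_t\|}{t^{1-p_0}}>0,\qquad\liminf_{T\to\infty}\frac1T\,\#\{t\le T:\max_jg_j(X_t)\ge1\}>0 .$$

*Proof.* We first treat $N\ge2$. With the conventions $x_0=-x_N$ and $x_{N+1}=0$, put

$$g_j(x)=\alpha_j(3x_j-x_{j+1}-1),\qquad\alpha_j=4^{N-j},\qquad0\le j\le N .$$

Then $g_j\le3\alpha_j$ on $\mathcal X$, and $g_j\ge\alpha_j$ if $x_j=1$. Also $\alpha_{j-1}^2-9\alpha_j^2\ge7$. With $G=0$, system (12) gives

$$\dot z_j=\alpha_{j-1}\Lambda_{j-1}-3\alpha_j\Lambda_j+3\alpha_0\Lambda_0\mathbf 1_{\{j=N\}}.\tag{14}$$

We choose, in this order, a small $\eta>0$, a much smaller $\epsilon>0$, a large $E$ and a much larger $R$. Constants $C$ in Steps 1–3 do not depend on $\epsilon$, $E$ or $R$, and in Step 1 they depend only on $N$. Put

$$s_0=R^{-p_0}\le\epsilon,\qquad s_1=\eta,\qquad s_{j+1}=J_js_j,\qquad J_j=(R^{1-p_0}/\eta)^{p_j/P}\quad(j\in[N]).$$

Thus $s_{N+1}=R^{1-p_0}$, and every $J_j$ tends to infinity with $R$. At time $s_j$, $j\in[N]$, a kick multiplies $z_j$ by $EJ_j^2$. Consider any limit solution on $[s_0,s_{N+1}]$ that starts in

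$$\mathcal B=\{\|z\|_\infty\le\epsilon,\quad0\le\Lambda_j\le\epsilon\ \ (j<N),\quad|\Lambda_N-2|\le1\}.$$

*Step 1: From the prices to agent 1.* On $[s_0,\eta)$ we have $\Lambda_j\le\epsilon+3\alpha_js$ for $j<N$, and $\Lambda_N\ge1-4s$. For small $\eta$, (14) gives $\dot z_N\le-1$, and so $z_N\le2\epsilon-s$. Hence $x_0=1$ for $s>2\epsilon$, and $\Lambda_0\ge\alpha_0(s-2\epsilon)$. By (14) again, $\dot z_1\ge7s-C\epsilon$. For small $\epsilon$ this yields $z_1(s_1-)\ge s_1^2$.

*Step 2: From agent $j$ to agent $j+1$.* At all times $\Lambda_j\le3+3\alpha_js$. So, kicks excluded, the total variation of $z$ up to time $s\ge\eta$ is at most $Cs^2$. Including the kicks, we get

$$|z_i(s)|\le CEs_{i+1}^2+Cs^2\qquad(s\ge\eta).\tag{15}$$

Suppose that $z_j(s_j-)\ge s_j^2$. After the kick, $z_j\ge Es_{j+1}^2$. For large $E$ it follows that $z_j\ge s_{j+1}^2$ on $[s_j,s_{j+1}]$. There $x_j=1$, and so $\Lambda_j\ge\alpha_j(s-s_j)$. If $j<N$, then (14) gives $\dot z_{j+1}\ge7s-Cs_j$. For large $R$ we conclude that

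$$z_{j+1}(s_{j+1}-)\ge\tfrac72s_{j+1}^2-Cs_js_{j+1}\ge s_{j+1}^2 .$$

By induction, $z_N\ge s_{N+1}^2$ and $x_N=1$ on $[s_N,s_{N+1}]$.

*Step 3: From agent $N$ to the prices.* On this last interval $g_N(x)=2$, so $|\Lambda_N(s_{N+1})-2s_{N+1}|\le Cs_N$. Put $V=\sum_{i<N}|z_i|+\frac12\sum_{j<N}\Lambda_j^2$. Since $g_N$ depends only on $x_N$, (12) gives

$$\dot V=\sum_{j<N}\Lambda_j\,g_j(e_N)\le0 .$$

By (15), $V(s_N)\le CEs_N^2$. Hence $\Lambda_j(s_{N+1})\le C\sqrt E\,s_N$ for $j<N$. Define the renormalized final state by

$$\Lambda'=\frac{\Lambda(s_{N+1})}{R^{1-p_0}},\qquad z_i'=\frac{R^{p_i+p_0-2}}{EJ_i^2}\,z_i(s_{N+1}).\tag{16}$$

Then $|\Lambda'_N-2|\le C/J_N$, and $\Lambda'_j\le C\sqrt E/J_N$ for $j<N$. By (15),

$$|z_i'|\le CR^{p_i-p_0}J_i^{-2}\le CR^{(p_i/P)(P+2p_0-2)-p_0}\le CR^{P+p_0-2}.$$

All these bounds tend to zero as $R\to\infty$, because $P+p_0<2$. Fix $R$ so large that they are at most $\epsilon/2$, that $J_N\ge2$, and that $EJ_j^2\le R^{p_j}$ for all $j$. The last requirement can be met because $P+2p_0>2$.

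By Proposition 4 and (11), there is $\zeta>0$ with the following property. Every $\zeta$-run starting in $\mathcal B$ has its renormalized final state in $\mathcal B$, and satisfies $X^N_t\ge2/3$, hence $g_N(X_t)\ge1$, for $t\ge s_NU$.

*Step 4: The algorithm.* For $T=R^n$ put $U=R^{p_0}T$. For $T\le t<RT$, define

$$\gamma^0_t=cT^{-p_0},\qquad\gamma^j_t=\begin{cases}T^{-p_j},&t<s_jU,\\T^{-p_j}/(EJ_j^2),&t\ge s_jU,\end{cases}\qquad\theta_t=\frac{R\|A\|^2}K\,t^{-r}.$$

Since $1\le EJ_j^2\le R^{p_j}$, this is a schedule of type $(p,r)$. On this period, the variables

$$\Lambda_t=\frac{\lambda_t}{\gamma^0_tU},\qquad z^i_t=\frac{Y^i_t}{\gamma^i_t\gamma^0_tU^2}$$

follow the recursion of a run with the kicks above, where

$$\chi_t=\frac{v(X_t)}{\gamma^0_tU},\qquad\chi'_t=\theta_t\gamma^0_tU,\qquad m^i_t=\gamma^i_t\gamma^0_tU^2 .$$

As $p_0+r\ge1$, a small $c>0$ ensures $\chi'_t\le\zeta$ in all periods. As $p_0<1$ and $p_i\le1$, the other requirements of a $\zeta$-run hold for large $n$. The change of variables from one period to the next is exactly (16).

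Start in the interior of $\mathcal B$ at the beginning of a sufficiently late period. Shifting the time index makes this time $1$ and does not change the type of the schedule. In the unshifted index, every later period begins in $\mathcal B$. So $\|\lambda_{\lceil T\rceil}\|\ge cT^{1-p_0}$, and a constraint is violated by at least $1$ for $RT/2\le t<RT$. Both claims follow.

*Step 5: One agent.* For $N=1$ take $g_0=-3x_1-1$ and $g_1=3x_1-1$, and keep the other definitions. Now $\dot z_1=3(\Lambda_0-\Lambda_1)$. As in Step 1, $z_1(s_1-)\le2\epsilon-\eta\le-s_1^2$. As in Step 2, $z_1\le-s_2^2$ and $x_1=-1$ on $[s_1,s_2]$.

There $g_0=2$ and $g_1=-4$. So, as $R\to\infty$, we have $\Lambda'_0\to2$ and $\Lambda'_1\to0$, and $z'\to0$ as in Step 3. The final state therefore lies, with the same margin, in the image $\mathcal B'$ of $\mathcal B$ under $(z,\Lambda_0,\Lambda_1)\mapsto(-z,\Lambda_1,\Lambda_0)$. Together with $x\mapsto-x$, this map is a symmetry of (12). Step 4 thus applies to $\mathcal B\cup\mathcal B'$, with the two constraints violated alternately. ∎

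### D. The Exact Region

**Corollary 7.** *For exponents as in Definition 1, the following are equivalent.*

1. *Condition (1) holds.*
2. *For every game with a price-stable point $x_*$, all regularizers, every schedule of type $(p,r)$ and every initial state, $\frac1T\sum_{t\le T}\|X_t-x_*\|\to0$.*
3. *For all such data with $g(x_*)<0$ and reciprocity at $x_*$, we have $X_t\to x_*$.*

*The equivalence persists if statements 2 and 3 are restricted to strictly monotone games, or even to strongly monotone quadratic games on $[-1,1]^N$ with $\psi_i(x)=x^2/2$.*

*Proof.* Theorem 3 shows that statement 1 implies the other two. If (1) fails, apply Theorem 5 when $P>1$, and otherwise Theorem 6 with $u_i=-x_i^2/2$. In both games $x_*=0$ is price-stable and strictly feasible, and the Euclidean regularizer satisfies reciprocity at $0$. In both, $X_t$ stays a fixed distance from $x_*$ in a positive fraction of the rounds. ∎

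**Remark 2.** For exact power laws $\gamma^i_t=c_it^{-p_i}$, the weight $w_t=1/t$ makes the last sum in (5) nonpositive. The first conclusion of Theorem 3 then holds for all exponents in Definition 1. The failures are therefore caused by the staggering of the decreases. For example, three agents with the step size $1/\sqrt t$ converge in this sense in the game of Theorem 5, while rounding their step sizes by one percent can keep them away from equilibrium forever.

## VII. Discussions and Outlooks

We have found the exponents for which the common step size of MAAL can be replaced by arbitrary non-increasing step sizes of prescribed orders. The usual order $t^{-1/2}$, used for all sequences, is safe for two agents and unsafe for three. The order $1/t$ suggested in [1] is unsafe already for two agents. Stronger augmentation, with $r<1-p_0$, removes the resonance with the coordinator, but it has no effect on the resonance among the agents.

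Three questions are not settled here. For binding constraints, we prove convergence of the time-averaged distance, but not of the last iterate. The endpoint $p_0=1$ is covered only when $P>1$. Finally, the schedules of Theorem 6 deviate from power laws by large constant factors, and the corresponding threshold for small deviations may be different.
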